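# Exact Low Rank and Invariance via Nuclear Norm Regularization in Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the nuclear norm of learned features improves domain generalization in practice. The penalty is meant to stand in for rank, but the features of a neural network do not range over a convex set, and the theory accompanying the method treats only a rank constraint in a diagonal model. We prove that the penalty controls the exact rank at every local minimizer, for every data distribution and every backbone whose output channels can be rescaled.

Let $\lambda$ be the penalty weight, $\mu$ the weight decay on the head and $\beta$ the smoothness of the loss, and put $\lambda_0=\lambda\sqrt{\mu/(3\beta)}$. With one output, deleting any $k$ distinct neurons raises the loss by at least $k\lambda_0$. Hence at most $\mathcal L_0/\lambda_0$ distinct neurons survive, where $\mathcal L_0$ is the loss of the zero predictor. With any number of outputs, the rank is at most $(\mathcal L_0/\lambda_0)^2$. Both orders are optimal, and neither bound involves width, depth, input dimension or sample size.

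As a consequence, when each unit is either invariant or environmental, the method removes weakly informative environmental units exactly, however many there are. Its risk is then the same in every domain.

## 1 Introduction

A classifier trained on a few domains can rely on environmental features, such as backgrounds, whose relation to the label changes at test time. Shi, Ming, Fan, Sala and Liang [1] proposed a remedy that needs no domain labels. Their method, ERM-NU, adds the nuclear norm of the backbone features to the training loss, and they report gains over empirical risk minimization (ERM) on five benchmarks. Their explanation has two steps: the nuclear norm lowers the rank, and a low-rank representation has no room for weakly predictive features.

To our knowledge, neither step has been proved for this objective on nonlinear networks. The theory in [1] concerns a hard rank constraint on independent, piecewise uniform coordinates, and the nuclear norm does not enter it. Classical guarantees for the relaxation require a free matrix variable and linear measurements [2]. A ReLU layer cannot simply discard its small singular values, because a low-rank approximation of an activation matrix need not be an activation matrix. This leaves the following question:

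> *Does the nuclear norm act as a rank penalty in a nonlinear network, and is that enough to remove environmental features?*

The answer to the first part is yes. The answer to the second is yes for binary labels, provided that no single unit mixes the two kinds of features. Our contributions are as follows.

- **The nuclear norm charges a fixed price per neuron.** With one output, every local minimizer is optimal for the rank-penalized loss among all of its pruned subnetworks. We find the exact price $\lambda_0$ (Theorem 1).
- **The rank bound does not depend on the size of the network.** It holds for any number of classes (Theorem 2) and has the optimal order (Proposition 3). A width-free bound also holds for the mini-batch penalty used in practice (Theorem 4).
- **Weak environmental features are removed exactly.** The guarantee needs no distributional form and no domain labels (Theorem 5). We also give a task on which ERM-NU is perfect out of domain while weight decay fails (Proposition 7).

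## 2 Method

### 2.1 Preliminaries

Let $\mathcal D_{\rm id}$ be any distribution of $(\mathbf x,y)$, either a population or an empirical one. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal D_{\rm id})$, and $|\cdot|$ for Euclidean and Frobenius norms.

A backbone with parameters $\theta$ has *units* $\Phi=(\phi_1,\dots,\phi_d)$ in $L^2(\mathcal D_{\rm id})$. Define

$$\operatorname{rank}\Phi=\dim\operatorname{span}\{\phi_j\},\qquad \|\Phi\|_*=\operatorname{tr}\big(\mathbb E[\Phi\Phi^\top]\big)^{1/2}.$$

On a sample $\mathbf X$ of size $n$, these are the rank and the nuclear norm of $\Phi(\mathbf X)/\sqrt n$.

The predictor is $f=\sum_j a_j\phi_j+b$ with $a_j,b\in\mathbb R^m$, and its risk is $\mathcal L(f)=\mathbb E\,\ell(f(\mathbf x),y)$. The loss is nonnegative and convex in its first argument, with a $\beta$-Lipschitz gradient. We assume $\mathcal L_0=\mathcal L(0)<\infty$. The logistic loss has $m=1$, $\beta=1/4$ and $\mathcal L_0=\ln2$. Softmax cross-entropy has $\beta=1/2$ and $\mathcal L_0=\ln m$.

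Two units are *copies* if they are proportional in $L^2(\mathcal D_{\rm id})$. A *neuron* is a maximal set $C$ of nonzero copies, and $|a_C|^2=\sum_{j\in C}|a_j|^2$.

### 2.2 Method description

**Objectives.** For $\lambda,\mu>0$ and a backbone penalty $\Omega$, ERM-NU minimizes

$$J(\theta,a,b)=\mathcal L(f)+\lambda\|\Phi\|_*+\frac\mu2|a|^2+\Omega(\theta).\tag{1}$$

The objective displayed in [1] has $\mu=0$ and $\Omega=0$. It has no local minimizer with nonzero features, since shrinking $\Phi$ and enlarging $a$ always lowers it. We therefore include weight decay on the head. We make one assumption on the architecture.

**Assumption A (rescalable channels).** For every $\theta$ there are numbers $\nu_j\ge0$ and a continuous map $s\mapsto\theta(s)$ on $(0,\infty)^d$ with $\theta(\mathbf 1)=\theta$, such that $\theta(s)$ has units $s_j\phi_j$ and

$$\Omega(\theta(s))=\Omega(\theta)+\tfrac12\sum_j\nu_j(s_j^2-1).$$

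This holds, with or without weight decay, whenever the backbone ends in a fully connected or convolutional ReLU layer, possibly followed by pooling. It also holds for any backbone followed by trainable per-channel gains. Earlier layers are unrestricted.

**Intuition.** Multiply both $\phi_j$ and $a_j$ by $\sqrt{\tau_j}$. The predictor and both weight decays are affine in $\tau$. The nuclear norm becomes $\operatorname{tr}(\sum_j\tau_j\,\phi_j\otimes\phi_j)^{1/2}$, which is *concave* in $\tau$. At a local minimizer, the curvature of the loss must offset this concavity in every direction, and it can do so only for a bounded number of neurons. The squared Frobenius norm of the features is affine in $\tau$ and has no such effect.

**Takeaways.** The rank bounds use only local optimality in the channel scales and the head, so the rest of the backbone need not have converged. The quantity that governs Theorems 1 and 2 is

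$$\lambda_0=\lambda\sqrt{\frac{\mu}{3\beta}}.$$

## 3 Theoretical Analysis

Assumption A is in force throughout. All proofs are in Appendix B.

### 3.1 Exact rank

**Theoretical results.** We begin with one output, which covers binary classification and regression.

**Theorem 1.** *Let $m=1$. Every local minimizer of (1) has the following properties.*

1. *Distinct neurons are linearly independent, so $\operatorname{rank}\Phi$ equals the number of neurons.*
2. *Every neuron satisfies $\mu|a_C|^2\ge\lambda_0$.*
3. *Obtain $(\Phi',f')$ by deleting any set of neurons, multiplying the head weights of each remaining neuron by a factor in $[0,1]$, and changing the bias. Then*

$$\mathcal L(f)+\lambda_0\operatorname{rank}\Phi\ \le\ \mathcal L(f')+\lambda_0\operatorname{rank}\Phi'.$$

*In particular, $\operatorname{rank}\Phi\le\mathcal L_0/\lambda_0$.*

Part 3 compares networks by the rank-penalized objective that [1] set out to minimize. For the logistic loss, at most $0.61/(\lambda\sqrt\mu)$ distinct neurons survive. Every other unit is a copy of one of them or vanishes on the training distribution.

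**Theorem 2.** *For every $m$, every local minimizer of (1) satisfies*

$$\operatorname{rank}\Phi\le(\mathcal L_0/\lambda_0)^2.$$

The square in Theorem 2 cannot be avoided.

**Proposition 3.** *Consider the squared loss, with any $\lambda,\mu>0$ and any integer $k\ge1$.*

1. *The constant $\lambda_0$ in part 2 of Theorem 1 cannot be increased.*
2. *Some problem with one output has a global minimizer of rank $k\ge\mathcal L_0/(11\lambda_0)$.*
3. *Some problem with $k$ outputs has a local minimizer of rank $k(k+1)/2\ge(\mathcal L_0/\lambda_0)^2/242$.*

The objective in [1] is stated for batches larger than $d$, while the experiments there use batches much smaller than $d$. The next result shows that the required batch size does not depend on $d$.

**Theorem 4.** *In (1), replace $\|\Phi\|_*$ by $\mathbb E\|\Phi(\mathbf X)\|_*/\sqrt B$, where $\mathbf X$ consists of $B$ independent samples and $B$ is even. Consider a local minimizer with $|\Phi(\mathbf x)|\le M$ almost surely, and let*

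$$B_0=\left\lfloor\Big(\frac{40\beta^2\mathcal L_0M^3}{\lambda\mu^2}\Big)^2\right\rfloor.$$

*If $B>B_0$, then $\operatorname{rank}\Phi\le mB_0$.*

**Discussions.** These bounds concern the exact rank, with no threshold on small singular values. The nuclear norm is invariant under rotations of feature space, so it does not single out any coordinate system. Theorem 1 shows that it nevertheless selects individual neurons.

### 3.2 Domain generalization

**Data distributions.** We use the causal model of [1, 3] with the logistic loss. The label $y$ is uniform on $\{\pm1\}$, and $\mathbf x=g(\mathbf z_c,\mathbf z_e)$ for an arbitrary injective $g$. Under $\mathcal D_{\rm id}$, the invariant variable $\mathbf z_c$ and the environmental variable $\mathbf z_e$ are independent given $y$. A test distribution $\mathcal D_{\rm ood}$ is any distribution with the same law of $(\mathbf z_c,y)$. We write $\mathcal L_{\rm ood}$ for its risk.

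Call $\Phi$ *$\iota$-separated* if its indices split into sets $R$ and $U$ with two properties:

- Units in $R$ are functions of $\mathbf z_c$, and units in $U$ are functions of $\mathbf z_e$.
- For every $S\subseteq U$, the mutual information satisfies $I(y;(\phi_j)_{j\in S})\le\iota|S|$.

The learner does not know the split.

**Explanation and intuition.** The first property is also assumed in the analysis of [1]. The second is a quantitative form of its hypothesis that environmental features are weak. If the units in $U$ are independent given $y$, it suffices that each carries at most $\iota$ nats. Together they may still predict the label almost perfectly, and much better than $\mathbf z_c$ does.

**Theoretical results.**

**Theorem 5.** *Suppose that a local minimizer of (1) is $\iota$-separated and that $\lambda_0>48\iota$. Then $a_j=0$ for every $j\in U$. Hence $f$ is a function of $\mathbf z_c$, and $\mathcal L_{\rm ood}(f)=\mathcal L(f)$ for every test distribution.*

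*If in addition the minimizer is global and $\Omega=0$, then every network $(\Phi^*,a^*,b^*)$ in the class, with predictor $f^*$, satisfies*

$$\mathcal L_{\rm ood}(f)\le\mathcal L(f^*)+\tfrac32\big(\lambda_0\,|a^*|\,\|\Phi^*\|_*\big)^{2/3}.\tag{2}$$

For the next two results the backbone is $\phi_j=s_j\psi_j$, with fixed functions $\psi_j$, trainable $s\in\mathbb R^d$ and $\Omega=0$. Global minimizers exist by coercivity.

In the model of [1], $\psi_j=yz_j$, where the $z_j$ are independent of each other and of $y$, and $|z_j|$ is uniform on $[0,1]$. For $j\in R\ne\emptyset$ we have $z_j\ge0$. For $j\in U$, the sign of $z_j$ is independent of $|z_j|$ and is positive with probability $\frac12+\gamma$. The guarantee proved in [1] for a rank constraint now holds for the nuclear norm itself when $\gamma$ is small.

**Corollary 6.** *In this model, if $192\gamma^2<\lambda_0\le1/20$, then every global minimizer of (1) has 100% accuracy on every test distribution, for all sizes of $R$ and $U$.*

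Weight decay on both $s$ and $a$ amounts to an $\ell_1$ penalty, which also selects features. The following task shows that it cannot replace the nuclear norm.

Let $y,\varepsilon,\xi_1,\dots,\xi_D$ be independent signs. The signs $y$ and $\varepsilon$ are uniform. Each $\xi_j$ has mean $\gamma$ in training and $-\gamma$ at test time. With $\delta=\gamma/4$, there are two invariant functions $\delta y\pm\sqrt{1-\delta^2}\,\varepsilon$ and $D$ environmental functions $y\xi_j$.

**Proposition 7.** *Let $\gamma>0$ be below a suitable absolute constant.*

1. *With $\lambda_0=50\gamma^2$, every global minimizer of (1) has 100% test accuracy, for every $D$.*
2. *Replace $\lambda\|\Phi\|_*$ by $\frac\nu2|s|^2$, which here equals $\frac\nu2\mathbb E|\Phi|^2$. If $\sqrt{\mu\nu}\ge\gamma/2$, the optimal predictor is zero. If $2e^{-D\gamma^2/8}<\sqrt{\mu\nu}<\gamma/2$, every global minimizer has rank $D$ and test accuracy at most $e^{-D\gamma^2/2}$.*

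**Discussions.** In this task each invariant feature is *less* correlated with the label than each environmental feature. ERM-NU succeeds because two invariant neurons do the work of many environmental ones, and it pays for each neuron. The example also shows that neither weight decay nor a Frobenius penalty on the features gives a width-free rank bound.

## 4 Related Works

**Nuclear norm minimization.** Recovery guarantees such as [2] concern a matrix that enters the loss linearly. With fixed functions $\psi_j$ and a head frozen at the all-ones vector, the feature nuclear norm is the trace Lasso [4], and the problem is convex. Our mechanism depends on training the head as well. The nuclear norm of the Jacobian [5] is a different regularizer.

**Sparsity and rank in neural networks.** The closest earlier idea is due to Chen, Xu and Ye [6]. They use second-order optimality to bound from below the nonzero entries of local minimizers of $\ell_p$-penalized least squares with $p<1$. For orthonormal $\psi_j$, objective (1) reduces to an $\ell_{2/3}$ penalty by the factorization principle described in [7], and Theorem 1 becomes a bound of their type. For correlated units the penalty does not separate, and singular values can be arbitrarily small even when every unit is large. Our dual-basis and trace arguments handle this case without any incoherence assumption.

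For shallow networks with concave penalties, Pieper and Petrosyan [8] prove that local solutions have finite width, and Nakhleh and Nowak [9] bound the width of minimal interpolants by the sample size. The exact width bounds for weight decay and total variation penalties in [10, 11, 12] also grow with the sample size. The representation of a layer by the outer products $\phi_j\otimes\phi_j$ appears in [10]. Timor, Vardi and Shamir [13] control the stable rank of weight matrices in sufficiently deep networks.

**Domain generalization.** Invariant risk minimization [14] and invariant-feature subspace recovery [15] use domain labels. Without them, invariant features are not identifiable in general [16], so some further hypothesis is needed. We keep the kind of hypothesis made in [1]. We remove its distributional assumptions and replace its rank constraint by the penalty that is optimized in practice.

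## 5 Conclusions

The nuclear norm of the features is convex in the features but concave in their squared scales. Because of this, every local minimizer has low exact rank, whatever the size of the network. With one output, the penalty charges a sharp price for each distinct neuron. Environmental units that carry too little information to cover this price disappear, and the predictor becomes invariant across domains.

# Appendix

## A Limitation

We describe minimizers and do not prove that a particular optimizer reaches them. The accuracy bound (2) needs a global minimizer. Theorem 2 is shown to be tight only when the number of outputs is at least of order $\mathcal L_0/\lambda_0$. Theorem 5 concerns binary labels and population risk. The constants in Theorems 4 and 5 are not optimized, and we report no experiments.

Theorem 5 fails if a unit can mix the two kinds of features. In the model of Corollary 6, take $\gamma>0$, $\Omega=0$, $b=0$, $a>0$ and one unit $\phi_c+\epsilon\psi_j$. Here $j\in U$ and $\phi_c$ is a nonzero linear combination of invariant coordinates. Put $u=y\phi_c$ and $p=1/(1+e^{au})$. At $\epsilon=0$, stationarity in the scale of the unit gives $a\,\mathbb E[pu]=\lambda\|u\|$. Hence

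$$\partial_\epsilon J=a\gamma\Big(\frac{\mathbb E[pu]\,\mathbb Eu}{\mathbb Eu^2}-\mathbb Ep\Big).$$

Since $p$ decreases in $u$, we have $0<\mathbb E[pu]<\mathbb Ep\,\mathbb Eu$, so this derivative is negative. The penalty selects among neurons but does not unmix a neuron.

## B Proof of Theoretical Analysis

### B.1 Auxiliary lemmas

Let $\mathcal S=\operatorname{span}\{\phi_j\}$ and $r=\dim\mathcal S$. For $t\in\mathbb R^d$, define operators on $\mathcal S$ by

$$K=\sum_j\phi_j\otimes\phi_j,\qquad \Delta_t=\sum_jt_j\,\phi_j\otimes\phi_j.$$

Then $K\succ0$ and $\|\Phi\|_*=\operatorname{tr}K^{1/2}$. Matrices are written in an orthonormal eigenbasis of $K$, whose eigenvalues are $\sigma_1^2\ge\dots\ge\sigma_r^2$. For an $r\times r$ matrix $\Delta$, put

$$Q(\Delta)=\sum_{i,k}\frac{\Delta_{ik}^2}{\sigma_i\sigma_k(\sigma_i+\sigma_k)}.$$

**Lemma 8.** *For symmetric $\Delta$, the function $\epsilon\mapsto\operatorname{tr}(K+\epsilon\Delta)^{1/2}$ is concave wherever $K+\epsilon\Delta\succ0$, and*

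$$\operatorname{tr}(K+\epsilon\Delta)^{1/2}=\operatorname{tr}K^{1/2}+\frac\epsilon2\operatorname{tr}(K^{-1/2}\Delta)-\frac{\epsilon^2}4Q(\Delta)+O(\epsilon^3).$$

*Moreover, for every matrix $Y$,*

$$\big(\operatorname{tr}Y^\top\Delta\big)^2\le Q(\Delta)\sum_{i,k}\sigma_i\sigma_k(\sigma_i+\sigma_k)Y_{ik}^2.\tag{3}$$

*Proof.* Let $X=(K+\epsilon\Delta)^{1/2}$. Differentiating $X^2$ gives $X'X+XX'=\Delta$. Therefore $(\operatorname{tr}X)'=\frac12\operatorname{tr}(X^{-1}\Delta)$, and at $\epsilon=0$ we have $X'_{ik}=\Delta_{ik}/(\sigma_i+\sigma_k)$. Differentiating again gives

$$(\operatorname{tr}X)''=-\tfrac12\operatorname{tr}(X^{-1}X'X^{-1}\Delta)=-\tfrac12Q(\Delta)\quad\text{at }\epsilon=0.$$

The same computation at other values of $\epsilon$ gives concavity. Inequality (3) is Cauchy–Schwarz. ∎

Let $\zeta=\nabla\ell(f(\mathbf x),y)$. Since the loss is nonnegative and $\beta$-smooth, $\|\zeta\|^2\le2\beta\mathcal L(f)$.

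**Lemma 9.** *At a local minimizer of (1), the following hold.*

*(a) We have $\mu a_j=-\mathbb E[\phi_j\zeta]$. For all $\eta\in\mathbb R^d$ and $b'\in\mathbb R^m$,*

$$\mathcal L\Big(\sum_j\eta_ja_j\phi_j+b'\Big)\ge\mathcal L(f)+\mu\sum_j(1-\eta_j)|a_j|^2.\tag{4}$$

*In particular, $\mathcal L(f)+\mu|a|^2\le\mathcal L_0$.*

*(b) We have $\mu|a_j|^2\ge\lambda\langle\phi_j,K^{-1/2}\phi_j\rangle$. In particular, $\mu|a|^2\ge\lambda\|\Phi\|_*$.*

*(c) For all $t\in\mathbb R^d$ and $e_1,\dots,e_d\in\mathbb R^m$,*

$$\beta\Big\|\sum_j(t_ja_j+e_j)\phi_j\Big\|^2+\mu|e|^2\ge\frac\lambda2Q(\Delta_t).\tag{5}$$

*Proof.* Stationarity in $a$ and $b$ gives $\mu a_j=-\mathbb E[\phi_j\zeta]$ and $\mathbb E\zeta=0$. Convexity gives $\mathcal L(f')\ge\mathcal L(f)+\langle\zeta,f'-f\rangle$, which is (4).

For (b) and (c), rescale unit $j$ by $s_j=\sqrt{1+\epsilon t_j}$ and give it the head weight $s_ja_j+\epsilon e_j/s_j$. Along this path:

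- The predictor is $f+\epsilon v$, where $v=\sum_j(t_ja_j+e_j)\phi_j$.
- The operator $K$ becomes $K+\epsilon\Delta_t$.
- The penalty $\Omega$ increases by $\frac\epsilon2\sum_j\nu_jt_j$.
- The squared head weight is $(1+\epsilon t_j)|a_j|^2+2\epsilon\,a_j^\top e_j+\epsilon^2|e_j|^2+O(\epsilon^3)$.

Smoothness gives $\mathcal L(f+\epsilon v)\le\mathcal L(f)+\epsilon\langle\zeta,v\rangle+\frac\beta2\epsilon^2\|v\|^2$. By (a) and Lemma 8, for small $|\epsilon|$,

$$0\le J_\epsilon-J_0\le\frac\epsilon2\sum_jt_j\Big(\lambda\langle\phi_j,K^{-1/2}\phi_j\rangle+\nu_j-\mu|a_j|^2\Big)+\frac{\epsilon^2}2\Big(\beta\|v\|^2+\mu|e|^2-\frac\lambda2Q(\Delta_t)\Big)+O(\epsilon^3).$$

The linear coefficient must vanish for every $t$, which gives (b). The quadratic coefficient must be nonnegative, which gives (c). ∎

### B.2 Rank of local minimizers

**Proof of Theorem 1.**

*Merging copies.* Units that vanish almost surely have $a_j=0$ by Lemma 9(a), and we ignore them. For a neuron $C$, write $\phi_j=c_j\phi_C$ with $\sum_{j\in C}c_j^2=1$. Lemma 9(a) gives $a_j=c_ja_C$, where $a_C=-\mathbb E[\phi_C\zeta]/\mu$.

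Replacing the units of $C$ by the single unit $\phi_C$ with weight $a_C$ preserves $f$, $K$ and $|a|$. It also preserves the conclusions of Lemma 9: sum (b) over $C$, and use $\eta_j=\eta_C$, $t_j=t_C$ and $e_j=c_je_C$ in (a) and (c). We may therefore assume that the units are nonzero and pairwise non-proportional. By (b), every $a_j$ is nonzero.

*Part 1.* Suppose that $Z$ is a minimal linearly dependent set of units. Then $|Z|\ge3$ and $\sum_{j\in Z}c_j\phi_j=0$ with every $c_j\ne0$. Take $e=0$, set $t_j=c_j/a_j$ on $Z$, and set $t_j=0$ elsewhere. The left side of (5) is zero, so $\Delta_t=0$.

Choose distinct $j,l,q\in Z$. The units of $Z\setminus\{q\}$ are independent, so they have dual vectors $\phi_i^*$. Then

$$\langle\phi_j^*,\Delta_t\phi_l^*\rangle=t_q\,c_jc_l/c_q^2\ne0,$$

which is a contradiction.

*Part 2.* The units now form a basis of $\mathcal S$. Let $(\phi_l^*)$ be the dual basis, fix $j$, and put

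$$\chi=\langle\phi_j^*,K^{1/2}\phi_j^*\rangle,\qquad A=\mu a_j^2/\lambda.$$

Note that $\langle\phi_j^*,K\phi_j^*\rangle=\sum_l\langle\phi_j^*,\phi_l\rangle^2=1$. Cauchy–Schwarz gives $\chi\le\|\phi_j^*\|$. It also gives

$$1=\langle\phi_j^*,\phi_j\rangle^2\le\chi\,\langle\phi_j,K^{-1/2}\phi_j\rangle\le\chi A,$$

where the last step is Lemma 9(b). Applying (3) with $Y=\phi_j^*\otimes\phi_j^*$ yields $t_j^2\le2\chi\,Q(\Delta_t)$ for every $t$.

Let $e_j=-1/\mu$ and $e_l=0$ for $l\ne j$. Since the units form a basis and every $a_l\neq0$, we can choose $t$ so that

$$\sum_l(t_la_l+e_l)\phi_l=\phi_j^*/\beta.$$

Pairing this with $\phi_j^*$ shows that $t_ja_j=W$, where $W=\|\phi_j^*\|^2/\beta+1/\mu$. The left side of (5) also equals $W$. Therefore $W\ge\lambda W^2/(4\chi a_j^2)$, that is,

$$4A\ge\frac{\mu W}\chi\ge\frac{\mu\chi}\beta+\frac1\chi.$$

Put $u=1/\chi\le A$ and multiply by $u$. Since $4Au-u^2$ increases on $[0,A]$,

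$$\frac\mu\beta\le4Au-u^2\le3A^2.$$

Thus $\mu a_j^2=\lambda A\ge\lambda_0$.

*Part 3.* Apply (4) with $\eta_j=0$ on the deleted neurons and $\eta_j\in[0,1]$ on the others. By part 2, each deleted neuron contributes at least $\lambda_0$. By part 1, each lowers the rank by one. Deleting all neurons and setting $b'=0$ gives the final bound. ∎

**Proof of Theorem 2.** Let $\mathcal T=\{\Delta_t:t\in\mathbb R^d\}$. Outer squares of independent vectors are independent, so $\dim\mathcal T\ge r$.

Let $w$ be the projection of $-\zeta/\mu$ onto $\mathcal S^m$, written as an $r\times m$ matrix with rows $w_k$. By Lemma 9(a), $a_j=\langle\phi_j,w\rangle$. Writing $P=\mu|a|^2$, we obtain

$$\sum_jt_ja_j\phi_j=\Delta_tw,\qquad\sum_k\sigma_k^2|w_k|^2=\frac P\mu,\qquad\sum_k|w_k|^2\le\frac{2\beta\mathcal L(f)}{\mu^2}.$$

In (5), take $e_j=-\beta\langle\phi_j,(\mu+\beta K)^{-1}\Delta_tw\rangle$. This gives, for every $\Delta\in\mathcal T$,

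$$\mathcal A(\Delta):=\sum_ih_i\,|(\Delta w)_i|^2\ge\frac\lambda2Q(\Delta),\qquad h_i=\frac{\beta\mu}{\mu+\beta\sigma_i^2}.$$

Regard $Q$ as a Euclidean structure on all $r\times r$ matrices. The trace of the nonnegative form $\mathcal A$ on $\mathcal T$ is at least $\frac\lambda2\dim\mathcal T$, and it is at most the trace on the whole space. We compute the latter in the $Q$-orthonormal basis $\sqrt{\sigma_i\sigma_k(\sigma_i+\sigma_k)}\,E_{ik}$, where the $E_{ik}$ are matrix units. Using $h_i\le\beta$ and $h_i\sigma_i\le\frac12\sqrt{\beta\mu}$,

$$\frac\lambda2\dim\mathcal T\le\sum_{i,k}h_i\sigma_i\sigma_k(\sigma_i+\sigma_k)|w_k|^2\le\|\Phi\|_*\Big(\frac{\sqrt{\beta\mu}}2\sum_k\sigma_k|w_k|^2+\frac{\beta P}\mu\Big).$$

By Cauchy–Schwarz, $\sum_k\sigma_k|w_k|^2\le\sqrt{2\beta\mathcal L(f)P/\mu^3}$. Since $\mathcal L(f)+P\le\mathcal L_0$, the bracket is at most

$$\frac\beta\mu\Big(\sqrt{\mathcal L(f)P/2}+P\Big)\le\frac{3\beta\mathcal L_0}{2\mu}.$$

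Finally, $\|\Phi\|_*\le\mathcal L_0/\lambda$ by Lemma 9. Therefore $r\le3\beta\mathcal L_0^2/(\lambda^2\mu)=(\mathcal L_0/\lambda_0)^2$. ∎

**Proof of Proposition 3.** Take $\ell=\frac12|f-y|^2$, so that $\beta=1$, and let $\phi_j=s_j\psi_j$ and $\Omega=0$. Let $u_1,\dots,u_k$ be orthonormal functions of mean zero. All functions below have mean zero, so minimizing (1) over the head leaves

$$\frac\mu2\langle y,(\mu+K)^{-1}y\rangle+\lambda\operatorname{tr}K^{1/2},\tag{6}$$

where $K$ is extended by zero outside $\mathcal S$.

*Parts 1 and 2.* Take $\psi_j=u_j$ and $y=\rho\sum_ju_j$. Then (6) equals $\sum_j\varphi(|s_j|)$, where

$$\varphi(s)=\frac{\rho^2\mu}{2(\mu+s^2)}+\lambda s,\qquad\varphi'(s)=\lambda-\frac{\rho^2\mu s}{(\mu+s^2)^2}.$$

The function $s/(\mu+s^2)^2$ increases up to $\sqrt{\mu/3}$ and then decreases. For $s_*>\sqrt{\mu/3}$, choose $\rho^2=\lambda(\mu+s_*^2)^2/(\mu s_*)$. Then $0$ and $s_*$ are the only local minimizers of $\varphi$ on $[0,\infty)$. At $s_j=s_*$ we have $\mu a_j^2=\lambda s_*$, which tends to $\lambda_0$ as $s_*\downarrow\sqrt{\mu/3}$. This proves part 1.

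Now take $s_*=2\sqrt\mu$. Then $\rho^2=12.5\lambda\sqrt\mu$, and

$$\varphi(s_*)=3.25\lambda\sqrt\mu<6.25\lambda\sqrt\mu=\varphi(0).$$

So global minimizers have rank $k$, while $\mathcal L_0=k\rho^2/2\le11k\lambda_0$.

*Part 3.* Keep this value of $\rho$ and take $y=\rho(u_1,\dots,u_k)$, so that $\mathcal L_0$ is unchanged. Let the $\psi_j$ be the $k(k+1)/2$ edge vectors of a regular simplex in $\operatorname{span}\{u_i\}$. Their outer squares are linearly independent and sum to a positive multiple of the identity on this span.

Now (6) equals $\sum_{i\le k}\varphi(\sigma_i)$, counting zero singular values, and it is minimized exactly at $K=s_*^2I$. As a function of $(s_j^2)$, it therefore has a unique minimizer, and all entries of that minimizer are positive.

Replace $\psi_j$ by $\psi_j+\epsilon u_j'$, where the $u_j'$ are orthonormal, have mean zero and are orthogonal to every $u_i$. Expression (6) is jointly continuous in $(s,\epsilon)$. For small $\epsilon>0$ it thus has a local minimizer with every $s_j\ne0$. The corresponding units are linearly independent. ∎

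**Proof of Theorem 4.** Lemma 9(a) does not involve the feature penalty, so it still holds. Put $w=-\zeta/\mu$, so that $a_j=\mathbb E[\phi_jw]$ and $\|w\|^2\le2\beta\mathcal L_0/\mu^2$.

Suppose that $r>mB_0$. Since $\dim\mathcal T\ge r$, there is a $t$ with $\Delta_t\ne0$ such that every coordinate of $v=\sum_jt_ja_j\phi_j$ is orthogonal to the top $B_0$ eigenvectors of $K$. As $\operatorname{tr}K\le M^2$,

$$\langle v,Kv\rangle\le\frac{M^2\|v\|^2}{B_0+1}.$$

For a batch, put $\hat\phi_j=B^{-1/2}(\phi_j(\mathbf x_p))_{p\le B}$, and define $\hat K$, $\hat\Delta$, $\hat\sigma_i$ and $\hat Q=\hat Q(\hat\Delta)$ from these vectors. Follow the path of Lemma 9 with $e=0$. Local minimality gives $J_\epsilon+J_{-\epsilon}-2J_0\ge0$. For each batch, the second difference of the nuclear norm is nonpositive by Lemma 8. Dividing by $\epsilon^2$ and applying Fatou's lemma gives

$$\mathbb E\hat Q\le2\beta\|v\|^2/\lambda.\tag{7}$$

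If $v=0$, then $\hat\Delta=0$ almost surely. Its $(1,2)$ entry then shows that $\Delta_t=0$. Hence $v\ne0$.

Let $\hat v\in\mathbb R^{B\times m}$ have rows $B^{-1/2}v(\mathbf x_p)$ on the first half of the batch and zeros on the second. Let $\hat w$ have rows $B^{-1/2}w(\mathbf x_p,y_p)$ on the second half and zeros on the first. Put $Y=\hat v\hat w^\top$. The halves are independent, so

$$\mathbb E\operatorname{tr}Y^\top\hat\Delta=\tfrac14\|v\|^2.$$

Every $\hat\sigma_i\le M$, so $\hat\sigma_i\hat\sigma_k(\hat\sigma_i+\hat\sigma_k)\le2M^2\hat\sigma_i$. By (3),

$$(\operatorname{tr}Y^\top\hat\Delta)^2\le2M^2\hat Q\operatorname{tr}(Y^\top\hat K^{1/2}Y)\le2M^2\hat Q\,|\hat w|^2\,|\hat v|\,|\hat K^{1/2}\hat v|.$$

We have $\mathbb E|\hat w|^2=\|w\|^2/2$ and $\mathbb E|\hat v|^2=\|v\|^2/2$. Also,

$$\mathbb E|\hat K^{1/2}\hat v|^2=\mathbb E\Big|\frac1B\sum_{p\le B/2}\Phi(\mathbf x_p)v(\mathbf x_p)^\top\Big|^2\le\frac{\langle v,Kv\rangle}4+\frac{M^2\|v\|^2}{2B}\le\frac{3M^2\|v\|^2}{4(B_0+1)}.$$

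Cauchy–Schwarz and the independence of the halves now give

$$\frac{\|v\|^4}{16}\le\mathbb E\hat Q\cdot\sqrt{\frac38}\,\frac{M^3\|w\|^2\|v\|^2}{\sqrt{B_0+1}}.$$

Combining this with (7),

$$\sqrt{B_0+1}\le\frac{20\beta M^3\|w\|^2}\lambda\le\frac{40\beta^2\mathcal L_0M^3}{\lambda\mu^2},$$

which contradicts the definition of $B_0$. ∎

### B.3 Removal of environmental features

From here on, $\ell(u)=\ln(1+e^{-u})$ and $\mathcal L(f)=\mathbb E\,\ell(yf)$. We write $H$ for the binary entropy in nats.

**Lemma 10.** *For $\kappa\in[-1,1]$ and $\omega\ge0$ there is $\eta=\eta(\kappa,\omega)\in[0,1]$ such that, for all $u\in\mathbb R$,*

$$\ell(\eta u)\le\frac{1+\kappa}2\ell(u+\omega)+\frac{1-\kappa}2\ell(u-\omega)+12\kappa^2.$$

*Proof.* Let $\Psi$ be the sum of the first two terms on the right. If $\kappa\le0$, take $\eta=1$, since $\Psi\ge\ell(u+\kappa\omega)\ge\ell(u)$. If $\kappa>1/4$, take $\eta=0$, since $\ln2<12\kappa^2$.

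For $0<\kappa\le1/4$, put

$$\eta=1-\kappa(1-e^{-\omega})\ge\tfrac34,\qquad\xi=(1-e^{-\omega})e^{-|u|/2}\in[0,1].$$

Concavity of the logarithm gives $\ell(u+\omega)\ge e^{-\omega}\ell(u)$. A direct calculation gives

$$\frac{\ell(u+\omega)+\ell(u-\omega)}2-\ell(u)=\frac12\ln\Big(1+\frac{\sinh^2(\omega/2)}{\cosh^2(u/2)}\Big)\ge\frac12\ln\Big(1+\frac{\xi^2}4\Big)\ge\frac{\xi^2}{10}.$$

Since $\Psi=\kappa\,\ell(u+\omega)+\frac{1-\kappa}2\big(\ell(u+\omega)+\ell(u-\omega)\big)$, we obtain

$$\Psi\ge\eta\,\ell(u)+\tfrac3{40}\xi^2.$$

Next use $\ell(u)=\max_p\{H(p)-pu\}$. With $p=1/(1+e^{\eta u})$,

$$\ell(\eta u)=H(p)-\eta pu\le\eta\,\ell(u)+(1-\eta)H(p).$$

For $x=\eta|u|\ge\frac34|u|$,

$$H(p)\le(1+x)e^{-x}\le3e^{-2/3}e^{-2x/3}\le1.6\,e^{-|u|/2}.$$

Therefore $\ell(\eta u)-\Psi\le1.6\kappa\xi-\frac3{40}\xi^2\le9\kappa^2$. ∎

**Lemma 11.** *Let $y$ be uniform on $\{\pm1\}$, and let $F,h\in L^2$ be independent given $y$. There are constants $\bar\eta\in[0,1]$ and $\bar c\in\mathbb R$ with*

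$$\mathcal L(\bar\eta F+\bar c)\le\mathcal L(F+h)+48\,I(y;h).$$

*Proof.* Let $h_+$ and $h_-$ have the laws of $h$ given $y=1$ and $y=-1$. Take them independent of each other and of $(F,y)$. Put $c=(h_++h_-)/2$ and $v=(h_+-h_-)/2$. Then $(y,F,c+yv)$ has the law of $(y,F,h)$, so

$$\mathcal L(F+h)=\mathbb E\,\ell\big(y(F+c)+v\big).$$

Let $\kappa=\mathbb E[\operatorname{sign}v\mid c,|v|]$ and $\eta=\eta(\kappa,|v|)$. Apply Lemma 10 conditionally on $(y,F,c,|v|)$. Then apply Jensen's inequality to $(\eta,\eta c)$, which is independent of $(F,y)$. With $\bar\eta=\mathbb E\eta$ and $\bar c=\mathbb E[\eta c]$, this gives

$$\mathcal L(F+h)\ge\mathbb E\,\ell\big(y(\eta F+\eta c)\big)-12\,\mathbb E\kappa^2\ge\mathcal L(\bar\eta F+\bar c)-12\,\mathbb E\kappa^2.$$

It remains to bound $\mathbb E\kappa^2$. The variables $c+yv$ and $c-yv$ are independent given $y$, and each has mutual information $I(y;h)$ with $y$. The pair therefore carries at most $2I(y;h)$.

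Observing the pair is the same as observing $(c,yv)$, and $\mathbb E[y\mid c,yv]=\operatorname{sign}(yv)\,\kappa$. By Pinsker's inequality, the pair carries at least $\frac12\mathbb E\kappa^2$. Hence $\mathbb E\kappa^2\le4I(y;h)$. ∎

**Proof of Theorem 5.** From each neuron that contains a unit of $U$, pick one such unit, and call the resulting set $S$. Let $h$ be the total contribution of these neurons to $f$, and let $F=f-h$. Almost surely, $h$ is a function of $(\phi_j)_{j\in S}$ and $F$ is a function of $\mathbf z_c$.

The predictor $\bar\eta F+\bar c$ of Lemma 11 has the form allowed in part 3 of Theorem 1, with $|S|$ neurons deleted. Therefore

$$\lambda_0|S|\le\mathcal L(\bar\eta F+\bar c)-\mathcal L(f)\le48\,I(y;h)\le48\iota|S|.$$

It follows that $S$ is empty. Every unit in $U$ thus vanishes almost surely, and Lemma 9(a) gives $a_j=0$ for $j\in U$. So $f$ is a function of $\mathbf z_c$ everywhere, and its risk depends only on the law of $(\mathbf z_c,y)$.

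For (2), compare the global minimizer with $(s\Phi^*,a^*/s,b^*)$ and use

$$\inf_{s>0}\Big\{\lambda s\|\Phi^*\|_*+\frac{\mu|a^*|^2}{2s^2}\Big\}=\frac32\big(\lambda\sqrt\mu\,|a^*|\,\|\Phi^*\|_*\big)^{2/3}.$$

Since $\beta=1/4$, we have $\lambda\sqrt\mu\le\lambda_0$. ∎

### B.4 Accuracy in the two examples

**Proof of Corollary 6.** For $j\in U$ we have $I(y;\psi_j)=\ln2-H(\frac12+\gamma)\le4\gamma^2$. By conditional independence, Theorem 5 applies with $\iota=4\gamma^2$.

Use (2) with a single invariant unit and $a^*=1$. Then $\mathcal L(f^*)\le\frac12(\ell(0)+\ell(1))<0.51$ and $\|\Phi^*\|_*=1/\sqrt3$. Hence $\mathcal L(f)<0.51+0.15<\ln2$, so $f\neq0$.

For fixed $\Phi$, the objective is strictly convex in $(a,b)$. It is even in $b$, because $(y,\Phi)$ and $(-y,-\Phi)$ have the same law. So $b=0$. With $p=1/(1+e^{yf})$, Lemma 9(a) gives $\mu a_js_j=s_j^2\,\mathbb E[pz_j]\ge0$ for $j\in R$. Thus $yf=\sum_{j\in R}a_js_jz_j>0$ almost surely in every domain. ∎

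**Proof of Proposition 7.**

*Part 1.* We have $I(y;y\xi_j)\le\gamma^2$, so Theorem 5 applies with $\iota=\gamma^2$. The two invariant units, each with head weight $3/(2\delta)$, give $f^*=3y$ and $\|\Phi^*\|_*\le2$. By (2),

$$\mathcal L_{\rm ood}(f)\le\ell(3)+O(\gamma^{2/3})<\tfrac14\ln2$$

for small $\gamma$. The predictor depends only on $(y,\varepsilon)$, which takes four equally likely values. An error or a tie at any of them would cost at least $\frac14\ln2$.

*Part 2.* Minimizing over the factorizations $c_j=a_js_j$ gives the penalty $\lambda_1\sum_j|c_j|$, where $\lambda_1=\sqrt{\mu\nu}$. This problem is strictly convex. By uniqueness and symmetry, its solution has $b=0$ and

$$yf=2\delta c+t\bar\xi,\qquad\bar\xi=\frac1D\sum_j\xi_j,$$

where $c$ is the coefficient of each invariant function and $t/D$ is that of each environmental function. The optimality conditions at zero show that the solution vanishes exactly when $\lambda_1\ge\gamma/2$.

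Let $p=1/(1+e^{yf})$. The optimality conditions give $\mathbb E[p\bar\xi]\le\lambda_1$. If $c\ne0$, they also give $\delta\,\mathbb Ep=\lambda_1$. In that case, Hoeffding's inequality yields

$$\lambda_1\ge\mathbb E[p\bar\xi]\ge2\delta\,\mathbb Ep-2\,\mathbb P(\bar\xi<\gamma/2)\ge2\lambda_1-2e^{-D\gamma^2/8}.$$

So $c=0$ throughout the stated range of $\lambda_1$. Moreover $t>0$, since the solution is nonzero and $t<0$ would give a risk above $\ln2$. The network therefore uses all $D$ environmental units and neither invariant unit. Its test accuracy is at most $\mathbb P_{\rm ood}(\bar\xi\ge0)\le e^{-D\gamma^2/2}$. ∎
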